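\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{On the Singularity Degree of Shor Relaxations\\ for Boolean Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shor relaxation of a $0$--$1$ program in $n$ variables has singularity degree at most one under linear constraints, and can have singularity degree $n$ under quadratic ones. We ask which kinds of constraints are responsible, and answer this for every Boolean constraint language. Variables may be fixed, and each constraint is formulated by all quadratic inequalities valid for it. The singularity degree is at most two if the language is affine, bijunctive, or of implicative hitting-set type. For every other language its worst case is $\Theta(n)$. The McCormick inequalities do not move this boundary, but the triangle inequalities do. Once they are added, the singularity degree is at most one on Schaefer's four tractable classes and $\Theta(n)$ for every other language. No cuts on a bounded number of variables move the boundary further. In all the unbounded cases, the best H\"older error-bound exponent is exponentially small in the worst case.
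\end{abstract}

\section{Introduction}

The singularity degree of a semidefinite system counts the facial-reduction steps \cite{BW} needed to restore Slater's condition. A system of singularity degree $d$ has a H\"older error bound with exponent $2^{-d}$ \cite{Sturm}. Hu \cite{Hu1} proved that the Shor relaxation of a linearly constrained binary set has singularity degree at most one, and gave quadratic equations for which it has singularity degree $n$. Those equations are built from an inverse Vandermonde matrix. By contrast, the direct binary transcription of Sturm's example, whose equations are short, has singularity degree one.

Most nonlinear constraints in combinatorial models are short. They are clauses, products, parity conditions, and other relations drawn from a fixed list. This raises a question that the two results of \cite{Hu1} leave open: \emph{which relations can be combined freely without producing a high singularity degree?}

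We fix a set $\Gamma$ of Boolean relations and consider feasible systems of constraints from $\Gamma$, with constants allowed as arguments. To make the answer independent of modeling choices, we formulate each constraint by all quadratic inequalities that are valid for it. The Shor relaxation of this formulation is denoted by $\cS_1$. Adding the McCormick inequalities for all pairs of variables gives $\cS_2$, and adding the triangle inequalities gives $\cS_3$. In general, $\cS_r$ includes all quadratic inequalities in at most $r$ variables that are valid on the cube. We determine the order of the worst-case singularity degree for every $\Gamma$ and every fixed $r$:
\begin{center}
\begin{tabular}{l|c|c}
Language (first row that applies) & $r=1,2$ & $r\geq3$\\ \hline
affine & $\leq1$ & $\leq1$\\
bijunctive or implicative hitting-set (IHS) & $\leq2$ & $\leq1$\\
Horn or dual Horn & $\Theta(n)$ & $\leq1$\\
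any other & $\Theta(n)$ & $\Theta(n)$
\end{tabular}
\end{center}

Our first result gives the bounded entries. They hold for relations of any arity, and the bound two is attained. The proof constructs a relative-interior point whose entries have widely separated orders of magnitude.

Our second result gives the linear entries. In the Horn row the lower bound is $\lfloor n/2\rfloor-1$, and it already holds for systems of product equations $x_k=x_ix_j$. In the last row the lower bound is $\Omega(n/r^4)$. It survives the addition of every quadratic inequality in at most $r$ variables that is valid for the solutions of the instance.

For the Shor relaxation, therefore, degeneracy does not follow computational difficulty: Horn constraints are solved by unit propagation but are highly degenerate. With the triangle inequalities, the boundary is exactly that of Schaefer's theorem \cite{Schaefer}. The proofs use no complexity assumption.

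\paragraph{Relation to previous work.}
Besides \cite{Hu1}, the closest work is Hu's proof \cite{Hu2} that the SDP--RLT relaxation generated by equations $Ax=b$ has worst-case singularity degree $\lfloor n/2\rfloor$. It also uses Vandermonde data, and it leaves the McCormick inequalities untreated. Our last construction gives linear growth with those inequalities present and with at most three variables per equation. Hu and Xu \cite{HuXu} showed that partial facial reduction finds faces described by fixed and equal variables. Tanigawa \cite{Tanigawa} related the singularity degree of matrix completion problems to their graphs. That work restricts the graph, whereas we restrict the relations.

The relaxation $\cS_1$ is the basic semidefinite relaxation of constraint satisfaction \cite{Raghavendra}. Its robust rounding is governed by bounded width \cite{BK}, which includes Horn constraints and excludes parity constraints, the reverse of what we find. The first two rows of the table form a class that also appears in Dalmau's dichotomy for learning \cite{Dalmau}.

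Our last construction borrows an idea of Raghavendra and Weitz \cite{RW}, who built on \cite{ODonnell}; see also \cite{Hakoniemi}. They imposed repeated squaring on sums of binary variables and applied Grigoriev's knapsack functional \cite{Grigoriev}. Their equations cannot serve as single constraints here, because the complete description of such a constraint reveals that the sums are integers. We distribute each equation over a matching, which can be expressed in any language of the last row. The resulting functional is in the style of those in \cite{Potechin}.

\paragraph{Organization.}
Section~\ref{sec:prel} defines the relaxations and recalls the results we use. Section~\ref{sec:upper} proves the constant upper bounds. Section~\ref{sec:lower} reduces the remaining languages to two basic cases and proves a linear lower bound for each.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

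We write $[n]=\{1,\ldots,n\}$ and $(s)_j=s(s-1)\cdots(s-j+1)$. The symbols $\wedge$, $\vee$, $\oplus$ and $\leq$ act coordinatewise on binary tuples. Polynomials are regarded as functions on $\{0,1\}^n$, so that $x_i^2=x_i$, and we put $x_0:=1$. Let $\cQ$ be the space of functions of degree at most two.

A matrix $Y\in\mathbb S^{n+1}$, indexed by $0,\ldots,n$, that satisfies the normalization and arrow constraints
\begin{equation}\label{eq:arrow}
Y_{00}=1,\qquad Y_{ii}=Y_{0i}\quad(i\in[n])
\end{equation}
defines a linear functional on $\cQ$ by $L_Y(x_ix_j):=Y_{ij}$. We identify affine functions with their coefficient vectors, so $L_Y(\ell g)=\ell^TYg$. In particular,
\begin{equation}\label{eq:kernel}
Y\succeq0,\quad L_Y(\ell^2)=0\quad\Longrightarrow\quad L_Y(\ell g)=0\ \text{ for all affine }g.
\end{equation}
A probability distribution on $\{0,1\}^S$ \emph{represents} $L_Y$ if its expectation agrees with $L_Y$ on the quadratics in the variables indexed by $S$.

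\subsection{Shor relaxations for constraint languages}

A \emph{language} $\Gamma$ is a set of nonempty Boolean relations. A \emph{$\Gamma$-instance} $I$ is a finite list of constraints $R(z_1,\ldots,z_k)$ with $R\in\Gamma$. Each argument is a variable or one of the constants $0,1$, and repetitions are allowed. Instances are always assumed to have a solution.

A constraint $B$ determines a set $S_B\subseteq[n]$ of variables and a set $R_B\subseteq\{0,1\}^{S_B}$ of allowed tuples. Given $r\geq1$, we also introduce a trivial constraint $B$, with $R_B=\{0,1\}^{S_B}$, on every nonempty set of at most $r$ variables. Let $\cQ_B$ consist of the quadratics in the variables of $B$, and let $\cQ_B^+$ be the polyhedral cone of those that are nonnegative on $R_B$. Define
\[
\cS_r(I):=\bigl\{Y\succeq0\ \big|\ Y\text{ satisfies \eqref{eq:arrow}},\quad L_Y(q)\geq0\text{ for all $B$ and all }q\in\cQ_B^+\bigr\}.
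\]
The condition for $B$ says that some distribution on $R_B$ represents $L_Y$. For $r=1$ the trivial constraints give only the redundant bounds $0\leq Y_{0i}\leq1$. For $r=2$ and $r=3$ they give the McCormick and triangle inequalities \cite{Padberg}.

A relation is \emph{affine} if it is defined by linear equations over $\mathbb F_2$, and \emph{bijunctive} if it is defined by clauses with at most two literals. It is \emph{Horn} if it is defined by clauses with at most one positive literal. It is \emph{negative IHS} if it is defined by unit clauses $x_i=1$, implications $x_i\leq x_j$, and clauses with only negative literals. Exchanging $0$ and $1$ gives the \emph{dual Horn} and \emph{positive IHS} relations. We use the following characterizations \cite{Schaefer,CKZ}.

\begin{lem}\label{lem:closure}
A relation is affine, bijunctive, Horn, dual Horn, or negative IHS if and only if it is closed under $a\oplus b\oplus c$, coordinatewise majority, $a\wedge b$, $a\vee b$, or $a\wedge(b\vee c)$, respectively.
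\end{lem}

A language belongs to one of these classes if all its relations do. It is a \emph{Schaefer language} if it is affine, bijunctive, Horn, or dual Horn. Each class is preserved by substituting constants and repeating variables, and each contains the trivial constraints.

\subsection{Facial reduction and singularity degree}

Describe the condition for each $B$ by finitely many equations $L_Y(h_j)=0$ and inequalities $L_Y(q_j)\geq0$ with $h_j,q_j\in\cQ_B$. Introduce slacks $s_j=L_Y(q_j)$. Then $\cS_r(I)$ is an affine section of $\mathbb S^{n+1}_+\times\mathbb R^m_+$. Our bounds hold for every such description. By Farkas' lemma, each element of $\cQ_B^+$ is a nonnegative combination of $1$ and the $q_j$, plus a linear combination of the $h_j$.

Let $F$ be a face of the product cone that contains the feasible set. An \emph{exposing vector} is a pair $(W,\lambda)\in F^*$ such that $\langle W,Y\rangle+\lambda^Ts$ vanishes on the affine space of the equations. A facial-reduction step replaces $F$ by $F\cap(W,\lambda)^\perp$. The singularity degree $\sd$ is the least number of steps leading from the whole cone to the minimal face. Since the orthant is polyhedral, $\sd(\cS_r(I))\leq n+1$ always holds \cite{LMT}.

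Switching a variable, that is, replacing $x_i$ by $1-x_i$, acts on $Y$ by a congruence and preserves the singularity degree.

For lower bounds we use Sturm's error bound \cite[Theorem~3.3]{Sturm}, with the slacks viewed as diagonal blocks. Constants in $O(\cdot)$ may depend on the instance but not on the small parameter.

\begin{lem}\label{lem:sturm}
Let $\cS$ be a feasible system of the above conic form, with singularity degree $d$. Let $Y(\theta)$ be bounded matrices that violate its linear constraints by $O(\varepsilon)$ and satisfy $\lambda_{\min}(Y(\theta))\geq-O(\varepsilon)$, where $\varepsilon=\varepsilon(\theta)\to0$ as $\theta\downarrow0$. Then $\dist(Y(\theta),\cS)=O(\varepsilon^{2^{-d}})$.
\end{lem}

Thus, if $\varepsilon=\theta^{2^T}$ and $\dist(Y(\theta),\cS)=\Omega(\theta)$, then no error bound holds with exponent greater than $2^{-T}$, and $d\geq T$.

\section{Languages with bounded singularity degree}\label{sec:upper}

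Fix $I$ and $r$. We first describe what one or two facial-reduction steps can certify. Let $\cC_1\subseteq\cQ$ be the convex cone generated by the squares of affine functions and the cones $\cQ_B^+$. Put
\[
\cN_d:=\cC_d\cap-\cC_d,\qquad U_d:=\{\ell\text{ affine}\mid\ell^2\in\cN_d\}\qquad(d=1,2),
\]
where
\[
\cC_2:=\cC_1+\operatorname{span}\{\ell g\mid\ell\in U_1,\ g\text{ affine}\}.
\]
If a sum of elements of $\cC_d$ lies in the linear space $\cN_d$, then so does each summand. The identity $(\ell+\ell')^2+(\ell-\ell')^2=2\ell^2+2\ell'^2$ therefore shows that $U_d$ is a linear space. Elements of $\cC_d$ are nonnegative at every solution, so $1\notin\cN_d$.

For fixed $d$, let $A_B$ be the set of tuples in $R_B$ at which every element of $\cQ_B^+\cap\cN_d$ vanishes. It contains the restrictions of all solutions.

\begin{lem}\label{lem:local}
If $q\in\cQ_B$ is nonnegative on $A_B$, then $q\in\cC_d$. Such a $q$ lies in $\cN_d$ if and only if it vanishes on $A_B$.
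\end{lem}

\begin{proof}
By summing, we find $q^*\in\cQ_B^+\cap\cN_d$ that is positive on $R_B\setminus A_B$. Then $q+Mq^*\in\cQ_B^+$ for large $M$, so $q\in\cC_d$. If $q$ vanishes on $A_B$, the same applies to $-q$. If $q\in\cN_d$, then $q+Mq^*\in\cQ_B^+\cap\cN_d$, so $q$ vanishes on $A_B$.
\end{proof}

\begin{lem}\label{lem:criterion}
Suppose that $\bar Y\succeq0$ satisfies \eqref{eq:arrow} and $\ker\bar Y\subseteq U_d$. Suppose also that, for each $B$, a distribution on $R_B$ whose support contains $A_B$ represents $L_{\bar Y}$. Then $\sd(\cS_r(I))\leq d$.
\end{lem}

\begin{proof}
Let $f\in\cN_1$ be a square $\ell^2$ or one of the listed inequalities $q_j$. Since $-f\in\cC_1$, there is an identity
\[
0=\sigma+\sum_j\lambda_jq_j+\sum_j\mu_jh_j,\qquad\lambda\geq0,
\]
where $\sigma$ is a sum of affine squares and $f$ occurs with positive coefficient. Let $W\succeq0$ be the Gram matrix of $\sigma$. Then $(W,\lambda)$ is an exposing vector, and on the exposed face $Y\ell=0$ or $s_j=0$, respectively. Add these vectors over a basis of $U_1$ and over all $q_j\in\cN_1$. One step then reaches a face $F_1$ on which all these conditions hold.

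For $\ell\in U_1$, the linear function $Y\mapsto\ell^TYg$ vanishes on $F_1$. Hence the same argument, applied on $F_1$, treats $\cN_2$ in a second step.

The matrix $\bar Y$ is feasible. If its slack $\bar s_j$ is zero, then $q_j$ vanishes on the corresponding $A_B$, so $q_j\in\cN_d$. Since also $\ker\bar Y\subseteq U_d$, the face reached after $d$ steps lies in the smallest face containing $(\bar Y,\bar s)$. It is therefore the minimal face.
\end{proof}

The next lemma constructs $\bar Y$ for Horn constraints, provided that equal variables can be substituted for one another in products. The auxiliary set $D$ limits the equalities for which this is required.

\begin{lem}[Separated scales]\label{lem:scales}
Let every $R_B$ be closed under $\wedge$. Let $D\subseteq\{0,1\}^n$, possibly empty, be such that $a\wedge u|_{S_B}\in R_B$ for all $B$, all $a\in R_B$ and all $u\in D$. For $0\leq i,j\leq n$, write $i\approx j$ if $x_i-x_j\in U_d$ and $x_i=x_j$ on $D$. If
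\begin{equation}\label{eq:sub}
i\approx j\quad\Longrightarrow\quad(x_i-x_j)x_k\in\cN_d\quad(k=0,\ldots,n),
\end{equation}
then $\sd(\cS_r(I))\leq d$.
\end{lem}

\begin{proof}
Call a monomial $m=x_ix_j$, $0\leq i,j\leq n$, \emph{covered} if it lies in some $\cQ_B$. This includes $1$ and every $x_i$. Let $\mathcal M$ be the set of covered monomials outside $\cN_d$, preordered by
\[
m\preceq m'\quad\Longleftrightarrow\quad m'-m\in\cC_d\ \text{ and }\ m\leq m'\text{ on }D.
\]
Let $h(m)$ be the number of elements strictly above $m$. Equivalent monomials have the same $h$, strictly smaller monomials have larger $h$, and $h(1)=0$. For small $\eta>0$, define
\[
L(m):=\eta^{h(m)}\quad(m\in\mathcal M),\qquad L(m):=0\quad\text{for the other covered monomials.}
\]

We first construct the local distributions. Fix $B$, and let $R'\subseteq R_B$ be the closure of $A_B$ under $\wedge$ and under the maps $a\mapsto a\wedge u|_{S_B}$, $u\in D$. Monomials satisfy $m(a\wedge b)=m(a)m(b)$. By Lemma~\ref{lem:local}, a monomial in $\cQ_B$ thus lies in $\cN_d$ exactly when it vanishes on $R'$. For any other monomial $m\in\cQ_B$, let $\tau(m)$ be the least tuple of $R'$ at which $m=1$. On $R'$ we have $m(a)=1$ if and only if $a\geq\tau(m)$. We claim that
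\begin{equation}\label{eq:order}
\tau(m)\geq\tau(m')\ \Longrightarrow\ m\preceq m',\qquad\text{strictly if }\tau(m)\neq\tau(m').
\end{equation}
Indeed, $m\leq m'$ on $R'$, so $m'-m\in\cC_d$. If $u\in D$ and $m(u)=1$, then $m=1$ at $\tau(m)\wedge u|_{S_B}\in R'$. Hence $u|_{S_B}\geq\tau(m)\geq\tau(m')$ and $m'(u)=1$. This proves $m\preceq m'$. If also $m'\preceq m$, then $m=m'$ on $D$ and, by Lemma~\ref{lem:local}, on $A_B$. They then agree on $R'$, so $\tau(m)=\tau(m')$.

Choose $H>\max h$, and give weight $\mu(a):=\eta^H$ to each $a\in R'$ not of the form $\tau(m)$. Define the other weights from the top down by
\[
\mu(\tau(m)):=L(m)-\sum_{a\in R',\ a>\tau(m)}\mu(a).
\]
By \eqref{eq:order} this is well defined, and induction gives $\mu(\tau(m))=\eta^{h(m)}(1+O(\eta))>0$. Thus $\mu$ has support $R'\supseteq A_B$, and the $\mu$-sum of each monomial $m\in\cQ_B$ is $L(m)$. In particular, $\mu$ has total mass one.

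We next construct the matrix. Suppose that $x_ix_j$ and $x_{i'}x_{j'}$ are covered, $i\approx i'$ and $j\approx j'$. The two monomials agree on $D$, and by \eqref{eq:sub} their difference is in $\cN_d$. They therefore have the same $L$-value. We may thus define $\bar Y_{ij}:=L(x_{i'}x_{j'})$ if some covered $x_{i'}x_{j'}$ has $i'\approx i$ and $j'\approx j$, and $\bar Y_{ij}:=0$ otherwise. Then $\bar Y$ satisfies \eqref{eq:arrow}, $L_{\bar Y}$ extends $L$, and equivalent indices have equal rows.

If $x_ix_j$ is covered, then $x_ix_j$ and $x_i-x_ix_j$ belong to $\cC_d$. Together with \eqref{eq:sub} for $k=0$, this shows that row $i$ vanishes whenever $x_i\in\cN_d$.

Now let $i\not\approx j$ and $\bar Y_{ij}\neq0$. After passing to equivalent indices, we have $x_ix_j\in\mathcal M$, $x_ix_j\preceq x_i$ and $x_ix_j\preceq x_j$. At least one of these relations is strict. Otherwise $x_i=x_j$ on $D$ and
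\[
(x_i-x_j)^2=(x_i-x_ix_j)+(x_j-x_ix_j)\in\cN_d,
\]
contrary to $i\not\approx j$. It follows that
\[
0<\bar Y_{ij}\leq\eta^{1/2}\,(\bar Y_{ii}\bar Y_{jj})^{1/2}.
\]
Keep one index from each equivalence class with a nonzero diagonal entry. For small $\eta$, the resulting principal submatrix is positive definite, by diagonal dominance after scaling. Hence $\bar Y\succeq0$, and its kernel is spanned by the differences $x_i-x_j$ with $i\approx j$ and the variables $x_i\in\cN_d$. All of these lie in $U_d$, so Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{thm}\label{thm:upper}
Let $I$ be a $\Gamma$-instance.
\begin{enumerate}
\item[(a)] If $\Gamma$ is affine, then $\sd(\cS_r(I))\leq1$ for all $r$.
\item[(b)] If $\Gamma$ is bijunctive, negative IHS, or positive IHS, then $\sd(\cS_r(I))\leq2$ for all $r$.
\item[(c)] If $\Gamma$ is a Schaefer language, then $\sd(\cS_r(I))\leq1$ for all $r\geq3$.
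\end{enumerate}
\end{thm}

\begin{proof}
(a) Switch variables so that $0$ is a solution. Each $R_B$ is then a subspace over $\mathbb F_2$. Put $\chi_i:=1-2x_i$ for $i\in[n]$, and $\chi_0:=1$. Define $\bar Y$ by
\[
L_{\bar Y}(\chi_i\chi_j):=\begin{cases}1,&\chi_i-\chi_j\in U_1,\\0,&\text{otherwise.}\end{cases}
\]
In the basis $\chi_0,\ldots,\chi_n$, this matrix is a direct sum of all-ones blocks. It is therefore positive semidefinite, with kernel in $U_1$.

Take $d=1$, and let $R'\subseteq R_B$ be the $\mathbb F_2$-span of $A_B$. A character $\chi_i\chi_j\in\cQ_B$ has mean one on $R'$ if it equals one on $A_B$, and mean zero otherwise. By Lemma~\ref{lem:local}, the first case holds exactly when $(\chi_i-\chi_j)^2=2(1-\chi_i\chi_j)$ lies in $\cN_1$. Thus the uniform distribution on $R'$ represents $L_{\bar Y}$, and Lemma~\ref{lem:criterion} applies.

(b) In the bijunctive case, switch so that $0$ is a solution. Every clause then has a negative literal, so all constraints are negative IHS. In the positive IHS case, switch all variables. We may therefore assume that each $R_B$ is defined by unit clauses $x_j=1$, implications and negative clauses.

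Form a digraph on $\{0,\ldots,n\}$. It has an arc $k\to l$ for each implication $x_k\leq x_l$, an arc $0\to j$ for each unit clause $x_j=1$, and an arc $j\to0$ for every $j$. Let $D$ consist of the binary points that satisfy $x_k\leq x_l$ on every arc. If $a\in R_B$ and $u\in D$, then $a\wedge u|_{S_B}$ satisfies all clauses of $B$. The indicator of the set reachable from any vertex lies in $D$. Hence $x_i=x_j$ on $D$ only if $i$ and $j$ lie on a common closed walk.

For every arc $k\to l$ we have
\[
(x_k-x_l)^2-(x_l-x_k)=2x_k(1-x_l)\in\cN_1,
\]
because the right-hand side vanishes on the corresponding $R_B$, or identically. Summing along the closed walk cancels the linear terms. Thus $x_k-x_l\in U_1$ for each of its arcs, and so $x_i-x_j\in U_1$. This gives \eqref{eq:sub} with $d=2$, and Lemma~\ref{lem:scales} applies.

(c) By (a) and the switchings just used, we may assume that all constraints are Horn. Take $d=1$ and $D=\emptyset$. The quadratics $(x_i-x_j)^2\pm(x_i-x_j)x_k$ are nonnegative on the cube and involve at most three variables, so they lie in $\cC_1$. This gives \eqref{eq:sub}.
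\end{proof}

The bound in (b) is attained. Take $r=2$ and the implications $x\leq y$, $y\leq z$, $z\leq y$, and describe the trivial constraint on $(x,z)$ by its four McCormick inequalities. By \eqref{eq:kernel}, the slack of $x(1-z)\geq0$ vanishes on $\cS_2$.

A first exposing vector gives an identity $0=\sigma+\sum\lambda_jq_j+\sum\mu_jh_j$, each term of which vanishes at the solutions $000$, $011$ and $111$. Hence $\sigma$ is a multiple of $(y-z)^2$, and the other three McCormick inequalities for $(x,z)$ do not occur. The monomial $xz$ then occurs only in $x(1-z)$, whose multiplier must be zero. A second step is therefore needed. For $r=1$, add the relation $\{0,1\}^2$ on $(x,z)$ as a constraint.

\section{High singularity degree for the remaining languages}\label{sec:lower}

\subsection{Gadgets that the relaxation respects}

A definition of one relation by others need not remain correct after relaxation, so we need a stronger notion. A \emph{gadget} for a relation $R(z_1,\ldots,z_k)$ is a $\Gamma$-instance $J$ in the variables $z_i$ and some auxiliary variables, with two properties:
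\begin{itemize}
\item every tuple of $R$ extends to a solution of $J$;
\item for every $Y\in\cS_1(J)$, a distribution on $R$ represents $L_Y$.
\end{itemize}
Relations in $\Gamma$ have gadgets. The following operations preserve the existence of a gadget whenever the result is nonempty.
\begin{enumerate}
\item[(G1)] \emph{Fixing or identifying coordinates.} Make the substitution in $J$. A feasible functional for the new instance pulls back to one for $J$. The representing distribution obeys the substitution, since it gives $(z-z')^2$ mean zero whenever $z'$ replaces $z$.
\item[(G2)] \emph{Intersecting with a binary relation that has a gadget.} Join the two gadgets. The functional determines the joint distribution of any two coordinates.
\item[(G3)] \emph{Projecting out a coordinate.} Declare it auxiliary.
\item[(G4)] \emph{Complementing a coordinate, if $\neq$ has a gadget.} Attach a new variable $z'\neq z$, and apply \eqref{eq:kernel} to $z+z'-1$.
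\end{enumerate}
Operations (G1) and (G2) create no new auxiliary variables. Given two or three tuples of $R$, we \emph{collapse} $R$ by identifying the coordinates at which these tuples show the same pattern, and fixing those at which they all agree.

\begin{lem}\label{lem:gadgets}
\begin{enumerate}
\item[(a)] If $\Gamma$ is Horn but not negative IHS, then $z=xy$ has a gadget without auxiliary variables.
\item[(b)] If $\Gamma$ is not a Schaefer language, then $z=x+y$ (addition over the integers) and $w=x(1-y)$ have gadgets.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:closure}, some $R\in\Gamma$ contains $a,b,c$ but not $a\wedge(b\vee c)$. Replacing $b,c$ by $a\wedge b$ and $a\wedge c$, we may assume that $b,c\leq a$ and $b\vee c\notin R$. The patterns $110$, $101$ and $100$ all occur, since otherwise $b\vee c\in\{a,b,c\}$. Collapsing gives a ternary relation $R'$ that contains $111$, $100$, $010$ and $000$, the last coming from $b\wedge c$, but not $110$.

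If $101\in R'$, then $R'(1,y,z)$ defines $y\leq z$. Otherwise $R'(x,y,x)$ defines $x\leq y$. So implication has a gadget. Intersecting $R'(x,y,z)$ with $z\leq x$ and $z\leq y$ gives $z=xy$.

(b) Collapsing a failure of closure under $\wedge$ gives a binary relation that contains $01$ and $10$ but not $00$. A failure of closure under $\vee$ gives one that contains $01$ and $10$ but not $11$. Their intersection is $\neq$, so (G4) is available.

Next take $a,b,c\in R$ with $a\oplus b\oplus c\notin R$, and complement coordinates so that this missing tuple is $0$. The possible nonconstant patterns are $110$, $101$ and $011$. At least two occur, since $a,b,c\neq0$. If exactly two occur, collapsing gives the clause $x\vee y$. Otherwise it gives a ternary relation that contains $110,101,011$ but not $000$. If this relation contains $100$ and $010$, fix its third coordinate to $0$. If it misses one of them, say $100$, project out the first coordinate. Either way we obtain $x\vee y$, and by (G4) also $xy=0$.

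Finally, take three tuples of a relation whose majority is missing, and complement so that the majority is $0$. Collapsing gives a ternary relation that contains $100,010,001$ but not $000$. Intersecting with $xy=xz=yz=0$ gives $x+y+z=1$. Complementing $z$ gives $z=x+y$.

For $w=x(1-y)$, impose $x=w+p$, $y=w'+p$ and $ww'=0$. A feasible functional $L$ vanishes on $wp$, $w'p$ and $ww'$. Hence
\[
1-L(w+w'+p)=L\bigl((1-w-w'-p)^2\bigr)\geq0.
\]
So $L$ is represented on $(w,w',p)$ by a distribution under which at most one of the three equals $1$. By \eqref{eq:kernel}, this distribution still represents $L$ after we set $x=w+p$ and $y=w'+p$.
\end{proof}

\subsection{Horn languages}

\begin{thm}\label{thm:horn}
Let $\Gamma$ be Horn but not negative IHS, or dual Horn but not positive IHS. For every $T\geq1$, there is a $\Gamma$-instance $I$ with $2T+2$ variables such that
\[
\sd(\cS_r(I))\geq T\qquad(r=1,2).
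\]
Neither relaxation has an error bound with exponent greater than $2^{-T}$.
\end{thm}

\begin{proof}
By switching, assume that $\Gamma$ is Horn. On variables $u,a_0,\ldots,a_T,y_1,\ldots,y_T$, consider the product equations
\begin{equation}\label{eq:chain}
\begin{gathered}
a_0=u\cdot u,\qquad a_t=a_tu\quad(0\leq t\leq T),\\
a_{t-1}=a_{t-1}y_t,\qquad a_t=uy_t\quad(1\leq t\leq T).
\end{gathered}
\end{equation}
The all-ones vector is a solution. Let $I$ be obtained by replacing each equation with the gadget of Lemma~\ref{lem:gadgets}(a). Put $\rho_t:=u-a_t$. For $Y\in\cS_1(I)$, the linearizations of \eqref{eq:chain} give
\[
L_Y(\rho_0^2)=0,\qquad L_Y(\rho_t^2)=L_Y(\rho_t)=L_Y\bigl(\rho_{t-1}(1-y_t)\bigr)\quad(1\leq t\leq T).
\]
By \eqref{eq:kernel} and induction, $L_Y(\rho_T)=0$.

We now construct nearly feasible matrices. For a large constant $\kappa$ and small $\theta>0$, let $\delta_t:=\theta^{2^{T-t}}/\kappa$, so that $\delta_{t+1}^2=\delta_t/\kappa$. Define a distribution $\mu$ as follows.
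\begin{itemize}
\item With probability $1/2$, the variable $u$ and all $a_t$ are $0$, and $y$ is uniform.
\item For each $t=0,\ldots,T$, with probability $\delta_t$, all variables are $1$ except $a_t$ and, if $t\geq1$, $y_t$.
\item With the remaining probability, all variables are $1$.
\end{itemize}
Let $Y(\theta)$ be the moment matrix of $\mu$, with the entry for $a_{t-1}y_t$ increased by $\delta_t$ for each $t\geq1$. Write $L:=L_{Y(\theta)}$.

On the pair $(a_{t-1},y_t)$, the change moves mass $\delta_t$ from each of $10$ and $01$ to $11$ and $00$. Under $\mu$, the mass of $10$ is exactly $\delta_t$ and that of $01$ is at least $1/4$. Thus $L$ is represented on this pair by a distribution satisfying $a_{t-1}\leq y_t$. No other pair is affected, so all McCormick inequalities hold. No other equation in \eqref{eq:chain} contains such a pair. The distribution $\mu$ satisfies all of those equations, except that $a_0=u$ fails with probability $\delta_0$. The gadgets have no auxiliary variables, so every linear constraint of $\cS_2(I)$ holds up to $O(\delta_0)$.

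To check positive semidefiniteness, use the basis
\[
1,\ u,\ y_1,\ldots,y_T;\qquad\delta_0^{-1/2}\rho_0,\ldots,\delta_T^{-1/2}\rho_T.
\]
As $\theta\to0$, the first diagonal block tends to a positive definite matrix that does not depend on $\kappa$. The second diagonal block is the identity, because under $\mu$ the $\rho_t$ are indicators of disjoint events of probability $\delta_t$. With $\delta_{T+1}:=0$, each off-diagonal entry in the column of $\rho_t$ has absolute value at most
\[
(\delta_t+\delta_{t+1})\,\delta_t^{-1/2}\leq2\kappa^{-1/2}.
\]
Hence $Y(\theta)\succ0$ when $\kappa$ is large and $\theta$ is small.

The residual is $O(\theta^{2^T})$, while $L(\rho_T)=\theta/\kappa$. Lemma~\ref{lem:sturm} completes the proof.
\end{proof}

The first half of the proof used only the linearized equations. The same bound therefore holds for the plain Shor relaxation of \eqref{eq:chain}, with no inequalities at all.

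\subsection{Languages outside Schaefer's classes}

By Theorem~\ref{thm:upper}(c), the triangle inequalities reduce the preceding example to one step. We now build a chain that no local cuts can shorten.

Fix $r\geq2$ and $T\geq1$, and put $c:=2r$ and $k:=2c$. For $t\in[T]$, take a block of \emph{bits} $a^t_1,\ldots,a^t_k$, and set
\[
\ell_t:=\sum_{i=1}^ka^t_i-c,\qquad\ell_0:=0.
\]
The set $\Omega_t$ of \emph{items} at stage $t$ consists of the functions $a^t_i(1-a^t_j)$ with $i\neq j$ and, if $t\geq2$, the bits $a^{t-1}_i$. An item is \emph{active} when its value is $1$. Let $P_1:=c^2$ and $P_t:=c^2+c$ for $t\geq2$. Then
\begin{equation}\label{eq:count}
\sum_{\omega\in\Omega_t}\omega=P_t+\ell_{t-1}-\ell_t^2 .
\end{equation}
We require a perfect matching between $[P_t]$ and the active items. Introduce a variable for each item $a^t_i(1-a^t_j)$, defined by a product gate $w=x(1-y)$. Introduce also variables $\pi^t_{p\omega}$ subject to the \emph{row} and \emph{column} equations
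\begin{equation}\label{eq:match}
\sum_{\omega\in\Omega_t}\pi^t_{p\omega}=1\quad(p\in[P_t]),\qquad
\sum_{p\in[P_t]}\pi^t_{p\omega}=\omega\quad(\omega\in\Omega_t).
\end{equation}
Write each of these equations as a chain of gates $z=x+y$, with new variables for the partial sums. Replace all gates by the gadgets of Lemma~\ref{lem:gadgets}(b), and call the resulting $\Gamma$-instance $I_{r,T}$. It has at most $C_\Gamma r^4T$ variables, where $C_\Gamma$ depends only on $\Gamma$. Any choice of bits with all $\ell_t=0$ extends to a solution.

\begin{thm}\label{thm:hard}
Let $\Gamma$ not be a Schaefer language. For $r\geq2$ and $T\geq1$,
\[
\sd(\cS_{r'}(I_{r,T}))\geq T\qquad(1\leq r'\leq r),
\]
and no error bound holds with exponent greater than $2^{-T}$. Both statements remain true after adding any finite set of quadratic inequalities that are valid for the solutions of $I_{r,T}$ and involve at most $r$ variables each.
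\end{thm}

\begin{proof}
Let $Y\in\cS_1(I_{r,T})$. The gadgets enforce the linearizations of the gates, and hence of \eqref{eq:match}. Summing the rows and the columns and using \eqref{eq:count} gives Sturm's chain
\[
L_Y(\ell_t^2)=L_Y(\ell_{t-1})\qquad(t\in[T]).
\]
By \eqref{eq:kernel} and induction, $L_Y(\ell_T)=0$. By Lemma~\ref{lem:sturm}, it suffices to construct bounded matrices $Y(\theta)$ with $L_{Y(\theta)}(\ell_T)=\theta$ and residual $O(\varepsilon)$, where $\varepsilon:=\theta^{2^T}$.

\smallskip
\emph{Step 1: groups and states.}
Divide the constraints into \emph{groups}, one for each product gate, each row and each column. The \emph{states} of a group are the following:
\begin{itemize}
\item for a product gate, the four values of its two bits;
\item for a row $p$, the events $\pi^t_{p\omega}=1$ with $\omega\in\Omega_t$;
\item for a column $\omega$, the events $\pi^t_{p\omega}=1$ with $p\in[P_t]$, and the event $\omega=0$.
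\end{itemize}
For each gate and each of its tuples, fix an extension to a solution of the gadget. A state $e$ then determines a value $z(e)$ for every variable $z$ of its group. The tuples of either type of gate are affinely independent. Each auxiliary variable can thus be written as an affine function of the variables of its gate.

A \emph{configuration} consists of arbitrary values of the bits and, for each $t$, a partial matching between $[P_t]$ and the active items of $\Omega_t$. It is \emph{perfect} if all $\ell_t$ vanish and all the matchings are perfect. Perfect configurations give solutions of $I_{r,T}$.

Regard each variable as a function on configurations. The $\pi^t_{p\omega}$ are edge indicators, and the partial sums and auxiliary variables are given by their affine expressions. Identify each state with its indicator. Every variable is then a linear combination of $1$ and states, and
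\begin{equation}\label{eq:state}
ze=z(e)\,e\qquad\text{when $z$ and $e$ belong to the same group.}
\end{equation}

\smallskip
\emph{Step 2: a linear functional.}
Let $\nu_t:=\theta^{2^{T-t}}$ for $t\in[T]$, and $\nu_0:=0$. On functions of the bits, define the product of knapsack functionals
\[
K_\theta\Bigl[\prod_t\prod_{i\in J_t}a^t_i\Bigr]:=\prod_t\frac{(c+\nu_t)_{|J_t|}}{(k)_{|J_t|}}.
\]
A direct calculation on monomials gives $K_\theta[\ell_tg]=\nu_tK_\theta[g]$ when $\deg g\leq k-1$. Consequently,
\begin{equation}\label{eq:knap}
K_\theta[\ell_tg]=\nu_tK_\theta[g],\qquad K_\theta[\ell_t^2g]=\nu_t^2K_\theta[g]\qquad(\deg g\leq k-2).
\end{equation}
Let $M=(M_1,\ldots,M_T)$, where $M_t$ is a partial matching between $[P_t]$ and $\Omega_t$. Let $\pi_M$ be the product of its edge indicators, and $\omega_M$ the product of its items. By M\"obius inversion for each fixed value of the bits, every function on configurations has the form $\sum_Mg_M\pi_M$. Here $g_M$ is a function of the bits, and $g_M\omega_M$ is uniquely determined. We may therefore define a linear functional by
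\[
E_\theta[g\,\pi_M]:=\frac{K_\theta[g\,\omega_M]}{\prod_t(P_t)_{|M_t|}}.
\]
It depends polynomially on $\theta$. At $\theta=0$ it is the expectation over a uniformly random perfect configuration.

We claim that, for every group $G$ and every product $f$ of at most $r+1$ states,
\begin{equation}\label{eq:partition}
E_\theta\Bigl[\Bigl(1-\sum_{e\text{ a state of }G}e\Bigr)f\Bigr]=O(\varepsilon).
\end{equation}
If $f\neq0$, write $f=g\pi_M$. Then $|M_t|\leq r+1<P_t$, and $g\omega_M$ depends on at most $2r+2\leq k-2$ bits. The function inside the brackets is zero if $G$ is a product gate, or if $G$ is a row or column already matched by $M$.

For an unmatched column $\omega$ at stage $t$, each of the $P_t-|M_t|$ free rows $p$ gives
\[
E_\theta[\pi^t_{p\omega}f]=\frac{E_\theta[\omega f]}{P_t-|M_t|},
\]
and the other rows give zero. So the left side of \eqref{eq:partition} is zero.

For an unmatched row $p$, we sum this formula over the unmatched items. Matched items equal $1$ wherever $\omega_M=1$. Hence \eqref{eq:count} and \eqref{eq:knap} give
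\[
\sum_{\omega\in\Omega_t}E_\theta[\pi^t_{p\omega}f]=\Bigl(1+\frac{\nu_{t-1}-\nu_t^2}{P_t-|M_t|}\Bigr)E_\theta[f].
\]
The numerator $\nu_{t-1}-\nu_t^2$ is $0$ for $t\geq2$ and $-\varepsilon$ for $t=1$. This proves \eqref{eq:partition}.

\smallskip
\emph{Step 3: the linear constraints.}
Take any $r$ groups, and let each of $z,z'$ be $1$ or a variable of one of them. Applying \eqref{eq:partition} once for each group gives
\[
E_\theta[zz']=\sum_{e_1,\ldots,e_r}E_\theta[zz'e_1\cdots e_r]+O(\varepsilon),
\]
where $e_j$ ranges over the states of the $j$th group.

Suppose that $e_1\cdots e_r$ is not the zero function. It prescribes at most $r$ edges of a matching and at most $2r=c$ bits, including those that activate the matched items. These bits extend to blocks of weight $c$, and the edges then extend to perfect matchings. So the states occur together in a perfect configuration, and $E_\theta[e_1\cdots e_r]>0$ for all small $\theta$. By \eqref{eq:state}, the corresponding summand is this weight times the value of $zz'$ at the solution given by that configuration.

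Thus, on quadratics in the variables of any $r$ groups, $E_\theta$ is within $O(\varepsilon)$ of a nonnegative combination of evaluations at solutions. In particular, $E_\theta[z^2]=E_\theta[z]+O(\varepsilon)$. Let $Y(\theta)$ be the matrix $(E_\theta[zz'])$ with its diagonal reset to $E_\theta[z]$. It satisfies \eqref{eq:arrow}. Each constraint of the instance lies in one group, and any $r$ variables lie in at most $r$ groups. So $Y(\theta)$ violates every linear constraint in the theorem by $O(\varepsilon)$. Also $L_{Y(\theta)}(\ell_T)=\nu_T=\theta$.

\smallskip
\emph{Step 4: the smallest eigenvalue.}
Let $V$ be the span of the functions $1$, $a^t_i$, $a^t_ia^t_j$ and $\pi^t_{p\omega}$. It contains all variables of the instance. Put $\Phi_\theta(f,g):=E_\theta[fg]$ on $V$. The form $\Phi_0$ is positive semidefinite, and its kernel consists of the functions that vanish on all perfect configurations. Appendix~\ref{app} shows that this kernel is spanned by the values at $\theta=0$ of
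\begin{equation}\label{eq:gens}
1-\sum_\omega\pi^t_{p\omega},\qquad\omega-\sum_p\pi^t_{p\omega},\qquad\ell_t-\nu_t,\qquad(\ell_t-\nu_t)a^t_i.
\end{equation}
By \eqref{eq:partition} and \eqref{eq:knap}, each function $f$ in \eqref{eq:gens} satisfies $\Phi_\theta(f,g)=O(\varepsilon)$ for every fixed $g\in V$.

Select functions from \eqref{eq:gens} that form a basis of $\ker\Phi_0$ at $\theta=0$. Complete them by a basis of a fixed complement $V'$. For small $\theta$ this gives a basis of $V$ that depends continuously on $\theta$. In this basis, the matrix of $\Phi_\theta$ is
\[
\begin{pmatrix}0&0\\0&\Phi_\theta|_{V'}\end{pmatrix}+O(\varepsilon),
\]
and $\Phi_\theta|_{V'}\succ0$ by continuity. Hence $\lambda_{\min}(Y(\theta))\geq-O(\varepsilon)$, which completes the proof.
\end{proof}

Suppose that $\Gamma$ consists of the single relation $x+y+z=1$. Then $I_{r,T}$ is a linear system $Ax=b$ with at most three variables per equation. Write $X$ for the lower-right block of $Y$. Together with $Ax=b$, \eqref{eq:arrow} and $Y\succeq0$, the RLT equations $AX=bx^T$ imply the constraints of $\cS_1$. Each RLT equation involves at most two groups, so Step~3 covers it. The proof therefore gives singularity degree $\Omega(n)$ for the SDP--RLT relaxation of these systems, with or without the McCormick and triangle inequalities.

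\section{Conclusion}

Theorems~\ref{thm:upper}, \ref{thm:horn} and~\ref{thm:hard}, together with the general bound $n+1$, prove every entry of the table in the introduction. For a fixed language and a fixed level of local cuts, the worst-case singularity degree is either at most two or linear in the number of variables. In the first case an error bound with exponent $1/4$ always holds, with a constant depending on the instance. In the second case the best exponent is $2^{-\Theta(n)}$ in the worst case.

The classification also shows when cuts improve regularity. The triangle inequalities allow equal variables to be substituted in products within one facial-reduction step. For Horn models this lowers the worst case from $\Theta(n)$ to at most one. Outside Schaefer's classes, counting constraints can reproduce Sturm's chain, and no fixed level of local cuts prevents it. We have not determined the optimal constants in the linear bounds, and we have not treated domains with more than two values.

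\appendix
\section{Details of the kernel calculation}\label{app}

Let $f\in V$ vanish on all perfect configurations, and write
\[
f=\sum_{t,p,\omega}\gamma^t_{p\omega}\pi^t_{p\omega}+\sum_tf_t(a^t),\qquad\deg f_t\leq2.
\]
Fix $t$ and two rows $p\neq p'$. If two items $\omega,\omega'\in\Omega_t$ depend on disjoint sets of bits, then some perfect configuration contains the edges $p\omega$ and $p'\omega'$. Exchanging the partners gives another perfect configuration, so
\[
\gamma^t_{p\omega}-\gamma^t_{p'\omega}=\gamma^t_{p\omega'}-\gamma^t_{p'\omega'}.
\]
Since $k\geq8$, any two items are disjoint from a common third item. The left side is therefore independent of $\omega$, and $\gamma^t_{p\omega}=\alpha^t_p+\beta^t_\omega$ for suitable numbers. By adding multiples of the first two types of functions in \eqref{eq:gens}, we may assume that $f=\sum_tf_t(a^t)$.

The blocks vary independently, so each $f_t$ is constant on the slice $\ell_t=0$. These constants sum to zero, and we may take them all to be zero. Fix $t$, and let $\zeta_{ij}$ be the coefficient of $a^t_ia^t_j$ in $f_t$. For distinct $i,i',j,j'$, take the second difference of $f_t$ on the slice with respect to the exchanges $i\leftrightarrow i'$ and $j\leftrightarrow j'$. This gives
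\[
\zeta_{ij}+\zeta_{i'j'}=\zeta_{ij'}+\zeta_{i'j}.
\]
Hence $\xi_i:=(\zeta_{ij}+\zeta_{il}-\zeta_{jl})/2$ does not depend on the choice of distinct $j,l\neq i$, and $\zeta_{ij}=\xi_i+\xi_j$. It follows that $f_t-\sum_i\xi_i\ell_ta^t_i$ is affine and vanishes on the slice. A single exchange shows that its linear coefficients are all equal, so it is a multiple of $\ell_t$. Thus $f$ lies in the span of \eqref{eq:gens} at $\theta=0$.

\begin{thebibliography}{99}
\bibitem{BK} L.~Barto and M.~Kozik, \emph{Robustly solvable constraint satisfaction problems}, SIAM J. Comput., 45 (2016), pp.~1646--1669.
\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, \emph{Facial reduction for a cone-convex programming problem}, J. Austral. Math. Soc. Ser. A, 30 (1981), pp.~369--380.
\bibitem{CKZ} N.~Creignou, P.~Kolaitis, and B.~Zanuttini, \emph{Structure identification of Boolean relations and plain bases for co-clones}, J. Comput. System Sci., 74 (2008), pp.~1103--1115.
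\bibitem{Dalmau} V.~Dalmau, \emph{A dichotomy theorem for learning quantified Boolean formulas}, Machine Learning, 35 (1999), pp.~207--224.
\bibitem{Grigoriev} D.~Grigoriev, \emph{Complexity of Positivstellensatz proofs for the knapsack}, Comput. Complexity, 10 (2001), pp.~139--154.
\bibitem{Hakoniemi} T.~Hakoniemi, \emph{Monomial-size vs. bit-complexity in sums-of-squares and polynomial calculus}, arXiv:2105.07525, 2021.
\bibitem{Hu1} H.~Hu, \emph{On the singularity degree of Shor relaxations for $0$--$1$ programs}, arXiv:2607.12476, 2026.
\bibitem{Hu2} H.~Hu, \emph{Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs}, arXiv:2608.29945, 2026.
\bibitem{HuXu} H.~Hu and M.~Xu, \emph{Face structure in partial facial reduction of semidefinite relaxations of binary programs}, arXiv:2607.25689, 2026.
\bibitem{LMT} B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya, \emph{Facial reduction and partial polyhedrality}, SIAM J. Optim., 28 (2018), pp.~2304--2326.
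\bibitem{ODonnell} R.~O'Donnell, \emph{SOS is not obviously automatizable, even approximately}, in Proc. ITCS, 2017.
\bibitem{Padberg} M.~Padberg, \emph{The Boolean quadric polytope: some characteristics, facets and relatives}, Math. Program., 45 (1989), pp.~139--172.
\bibitem{Potechin} A.~Potechin, \emph{Sum of squares lower bounds from symmetry and a good story}, in Proc. ITCS, 2019.
\bibitem{Raghavendra} P.~Raghavendra, \emph{Optimal algorithms and inapproximability results for every CSP?}, in Proc. STOC, 2008.
\bibitem{RW} P.~Raghavendra and B.~Weitz, \emph{On the bit complexity of sum-of-squares proofs}, in Proc. ICALP, 2017.
\bibitem{Schaefer} T.~J. Schaefer, \emph{The complexity of satisfiability problems}, in Proc. STOC, 1978.
\bibitem{Sturm} J.~F. Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.
\bibitem{Tanigawa} S.~Tanigawa, \emph{Singularity degree of the positive semidefinite matrix completion problem}, SIAM J. Optim., 27 (2017), pp.~986--1009.
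\end{thebibliography}

\end{document}
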